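# Solution Sets of the Copositive Extended Semidefinite Linear Complementarity Problem: A Homotopy Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended semidefinite linear complementarity problem (XSDLCP) under the copositivity condition that makes every stationary point of its Fischer-Burmeister merit function a solution. For a feasible copositive problem, we show that every level set of this function at a positive level is contractible. The solution set need not be convex, but it is nonempty and contractible if the problem is also strictly feasible, or if it is an extended linear complementarity problem over a polyhedron. Without such an additional assumption, the solution set can have the homotopy type of any finite simplicial complex. In fact, the solution set of an arbitrary XSDLCP embeds as a deformation retract in that of a copositive XSDLCP of twice the order.

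**Key words.** extended semidefinite linear complementarity problem, copositivity, merit function, level set, contractibility

## 1. Introduction

Let $\mathcal S^m$ be the space of real symmetric matrices of order $m$, with $\langle x,y\rangle=\mathrm{tr}[xy]$, and let $\mathcal K^m$ be its positive semidefinite cone. The extended semidefinite linear complementarity problem of Shibata, Yamashita and Fukushima [14] asks for a pair $z=(x,y)$ satisfying

$$[\text{XSDLCP}]\qquad Mx-Ny\in C,\quad x\in\mathcal K^m,\quad y\in\mathcal K^m,\quad \langle x,y\rangle=0 .$$

Here $C=\{u\in\mathcal S^n\mid Au-b\in\mathcal K^k\}$, the mappings $M,N:\mathcal S^m\to\mathcal S^n$ and $A:\mathcal S^n\to\mathcal S^k$ are linear, and $b\in\mathcal S^k$. When all matrices are diagonal, we obtain the extended linear complementarity problem (XLCP) of Mangasarian and Pang [10], in which $x,y$ are vectors and $C$ is a polyhedron.

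Building on work of Solodov [17] and Tseng [18], the authors of [14] considered the merit function

$$f(z):=\tfrac12\pi(z)^2+\tfrac12\|\phi(z)\|^2, \tag{1.1}$$

where

$$\pi(z):=\|[b-A(Mx-Ny)]_+\|,\qquad \phi(z):=(x^2+y^2)^{1/2}-x-y,$$

and $[\cdot]_+$ is the projection onto $\mathcal K^k$. They proved that, for a feasible problem, all stationary points of $f$ are solutions provided that

$$\langle v,MN^*v\rangle\ge 0\quad\text{for all } v\in(0^+C)^*. \tag{1.2}$$

In this condition $0^+C=\{u\mid Au\in\mathcal K^k\}$, and $(0^+C)^*$ is its dual cone. We call a problem satisfying (1.2) *copositive*.

For the semidefinite linear complementarity problem $y=Mx+q$, condition (1.2) is monotonicity, and the solution set is convex. Extended problems behave differently. The XLCP with the single constraint $x_1-y_1-x_2+y_2=1$ has $MN^*=2$, and its solutions form a polygonal line with three edges, which is not even star-shaped. The XSDLCP of order two with the constraints

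$$x_{11}=0,\qquad x_{22}+y_{12}=1$$

has $MN^*=0$. Its solution set is disconnected, since both $x_{22}=0$ and $x_{22}=1$ occur and no other value does.

This raises a question about the reformulation (1.1). *Under (1.2), which shapes can the solution set $Z$ and the level sets $\mathcal L(\gamma):=\{z\mid f(z)\le\gamma\}$ have?* We answer it completely up to homotopy. For feasible copositive problems, the following statements hold.

1. The set $\mathcal L(\gamma)$ is contractible for every $\gamma>0$ (Theorem 3.1).
2. The set $Z=\mathcal L(0)$ is nonempty and contractible if the problem is strictly feasible, if it is an XLCP, or if $Z$ has a bounded connected component (Theorem 4.1 and Corollary 4.1).
3. In general, $Z$ can have the homotopy type of any finite simplicial complex, even when $MN^*=0$ (Theorem 4.2 and Corollary 4.2). No other homotopy types are possible for a nonempty $Z$, because it is semialgebraic.

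The standard deformation lemma does not yield the first statement, because $f$ may violate the Palais-Smale condition. For example, let $m=1$ and take the constraint $y\ge1$. Along $(x,\frac12)$ with $x\to\infty$, we have $f\to\frac14$ and $\nabla f\to0$.

The closest earlier results known to us are the following. Mangasarian and Pang [10] showed that a feasible copositive XLCP is solvable. Gowda [5] studied convexity of XLCP solution sets through a separate column-sufficiency condition. Connectedness has been proved for $P_0$-type problems with a bounded component of solutions [6, 8]. Those results concern square systems, whereas XSDLCP may be underdetermined and we need no boundedness assumption. Ricceri [13] proved that the fixed points of a set-valued contraction with closed convex values form an absolute retract. The set-valued mappings that arise here are only nonexpansive, and the third statement shows that his conclusion can then fail. Our proofs use the change of variables of Minty [11], the iteration of Nadler [12], and regularization by contractions as in Browder [2].

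Section 2 collects preliminary lemmas. Section 3 constructs a continuous family of approximate solutions and applies it to the level sets. Section 4 treats the solution set.

We write $x\succeq0$ for positive semidefiniteness and $\|x\|=\langle x,x\rangle^{1/2}$. We put $\Gamma:=\{(x,y)\mid Mx-Ny\in C\}$. The problem is *feasible* if $\Gamma$ contains a pair of positive semidefinite matrices, and *strictly feasible* if it contains a pair of positive definite matrices.

## 2. Basic results

We begin with the known facts that we shall use.

**Lemma 2.1** [14, 16, 18] *The equation $\phi(x,y)=0$ holds if and only if $x\succeq0$, $y\succeq0$ and $\langle x,y\rangle=0$. The function $f$ is continuously differentiable. If XSDLCP is feasible and copositive, then $f=0$ at every stationary point of $f$.* □

**Lemma 2.2**

**(a)** [1, Chapter 9], [7, Theorem A.7] *A semialgebraic set has the homotopy type of a finite simplicial complex. A compact semialgebraic set is a retract of an open neighborhood.*

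**(b)** *A nonempty semialgebraic set $X$ is contractible if the inclusion of every compact subset into $X$ is homotopic to a constant mapping.*

**(c)** [3] *A manifold with boundary is homotopy equivalent to its interior.* □

Part (b) follows from (a) and Whitehead's theorem [7, Theorem 4.5].

Next we solve the equation $\phi(x,y)=e$ for an arbitrary right-hand side. For $e,d\in\mathcal S^m$, put

$$G_e(d):=(d^2+2e^2)^{1/2}.$$

The computation in part (b) below is of the kind used to establish the existence of interior-point search directions [15].

**Lemma 2.3**

**(a)** *We have $\phi(x,y)=e$ if and only if $x+y+2e=G_e(x-y)$. In that case,*

$$x+e\succeq0,\qquad y+e\succeq0,\qquad \langle x+e,y+e\rangle=\tfrac12\|e\|^2 .$$

**(b)** *For all $e,d,d'\in\mathcal S^m$, we have $\|G_e(d)-G_e(d')\|\le\|d-d'\|$.*

**Proof.** (a) Let $s=x+y$, $d=x-y$ and $c=(x^2+y^2)^{1/2}$. Since $2c^2=s^2+d^2$, we have

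$$2(s+e)^2-2c^2=(s+2e)^2-d^2-2e^2. \tag{2.1}$$

Suppose that $\phi(x,y)=e$, that is, $c=s+e$. Operator monotonicity of the square root gives $x+e=c-y\succeq0$ and $y+e=c-x\succeq0$. Hence $s+2e\succeq0$, and (2.1) yields $s+2e=G_e(d)$.

Conversely, suppose that $s+2e=G_e(d)$. Then $s+e=G_e(d)-e\succeq0$, and (2.1) yields $s+e=c$. Finally,

$$4\langle x+e,y+e\rangle=\|s+2e\|^2-\|d\|^2=2\|e\|^2 .$$

(b) Let $B$ be positive definite, let $g=(d^2+B)^{1/2}$, and write $L_c[h]=ch+hc$. The derivative of $g$ with respect to $d$ is $L_g^{-1}L_d$. Since $g\pm d\succeq0$, every $h\in\mathcal S^m$ satisfies

$$\|L_g[h]\|^2-\|L_d[h]\|^2=2\,\mathrm{tr}[hBh]+2\,\mathrm{tr}[(g+d)h(g-d)h]\ge0 .$$

Thus $L_dL_g^{-1}$ has norm at most one, and so does its adjoint $L_g^{-1}L_d$. It follows that $g$ is nonexpansive in $d$. Letting $B\to2e^2$ proves the claim. □

We now turn to the constraint. Define the closed convex cone

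$$R:=\{(x,y)\mid Mx-Ny\in0^+C\}.$$

Since $\pi(z)$ is the distance from $A(Mx-Ny)-b$ to $\mathcal K^k$, the function $\pi$ is convex and vanishes exactly on $\Gamma$. Moreover,

$$\pi(z+w)\le\pi(z)\quad\text{for all } w\in R. \tag{2.2}$$

**Definition 2.1** *For $\sigma\in\mathcal S^m$, let*

$$T(\sigma):=\Big\{\delta\ \Big|\ \Big(\frac{\sigma+\delta}2,\frac{\sigma-\delta}2\Big)\in R\Big\},\qquad D(\sigma):=\{\delta\in T(\sigma)\mid\|\delta\|\le\|\sigma\|\}.$$

The elements of $D(\sigma)$ correspond to the directions $(x,y)\in R$ with $x+y=\sigma$ and $\langle x,y\rangle\ge0$. The proof of part (b) below adapts the two-point case of the classical argument for Kirszbraun's theorem [9].

**Lemma 2.4** *Suppose that (1.2) holds.*

**(a)** *Each set $D(\sigma)$ is nonempty, compact and convex.*

**(b)** *If $\delta\in D(\sigma)$ and $\sigma'\in\mathcal S^m$, then some $\delta'\in D(\sigma')$ satisfies $\|\delta'-\delta\|\le\|\sigma'-\sigma\|$. Thus $D$ is nonexpansive in the Hausdorff metric.*

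**Proof.** (a) Only nonemptiness needs proof. The relation $\delta\in T(\sigma)$ means that $(M+N)\delta-(N-M)\sigma\in0^+C$. If $D(\sigma)$ were empty, we could strictly separate $0^+C$ from the compact convex set

$$\{(M+N)\delta-(N-M)\sigma\mid\|\delta\|\le\|\sigma\|\}.$$

This would give $v\in(0^+C)^*$ with

$$\|\sigma\|\,\|(M+N)^*v\|<\langle(N-M)^*v,\sigma\rangle .$$

That is impossible, because $\|(M+N)^*v\|^2-\|(N-M)^*v\|^2=4\langle v,MN^*v\rangle\ge0$.

(b) For $\lambda\in[0,1]$, let $\delta_\lambda$ be the projection of $\lambda\delta$ onto the nonempty closed convex set $T(\sigma')$. Since $R$ is a convex cone, $\lambda\delta+D(\sigma'-\lambda\sigma)\subseteq T(\sigma')$. Hence (a) gives

$$\|\delta_\lambda-\lambda\delta\|\le\|\sigma'-\lambda\sigma\|.$$

Consider the continuous functions

$$a_0(\lambda)=\|\delta_\lambda\|^2-\|\sigma'\|^2,\qquad a_1(\lambda)=\|\delta_\lambda-\delta\|^2-\|\sigma'-\sigma\|^2 .$$

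Expanding the squares, we obtain

$$(1-\lambda)a_0(\lambda)+\lambda a_1(\lambda)=\|\delta_\lambda-\lambda\delta\|^2-\|\sigma'-\lambda\sigma\|^2+\lambda(1-\lambda)(\|\delta\|^2-\|\sigma\|^2)\le0 .$$

Thus the closed sets $\{a_0\le0\}$ and $\{a_1\le0\}$ cover $[0,1]$, and they contain $0$ and $1$, respectively. Since $[0,1]$ is connected, they have a common point $\lambda$. Then $\delta'=\delta_\lambda$ has the required properties. □

## 3. Level sets of the merit function

The next proposition moves a point continuously onto the set $\{\phi=e\}$, with an arbitrarily small increase of $\pi$. Put

$$\mathcal W:=\{(\bar z,e)\mid\bar z=(\bar x,\bar y),\ \bar x+e\succeq0,\ \bar y+e\succeq0\}$$

and

$$\beta(\bar z,e):=\tfrac12\|e\|^2+\langle\bar x+e,\bar y+e\rangle .$$

Let $\kappa$ be the operator norm of $A(M+N)$.

**Proposition 3.1** *Suppose that (1.2) holds. For each $\eta>0$, there is a continuous mapping $h_\eta:\mathcal W\to\mathcal S^m\times\mathcal S^m$ such that $z=(x,y)=h_\eta(\bar z,e)$ has the following properties.*

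**(a)** $\phi(z)=e$.

**(b)** $\pi(z)\le\pi(\bar z)+\kappa\sqrt{\eta\,\beta(\bar z,e)}$.

**(c)** $\langle x+e,\bar y+e\rangle+\langle\bar x+e,y+e\rangle\le\beta(\bar z,e)$.

**(d)** *If $\phi(\bar z)=e$, then $z=\bar z$.*

**Proof.** Let $\rho=(1+\eta)^{-1}$, and define

$$\sigma(\delta):=G_e(\bar x-\bar y+\delta)-2e-\bar x-\bar y,\qquad \Phi(\delta):=\rho D(\sigma(\delta)).$$

By Lemmas 2.3 and 2.4, $\Phi$ has nonempty compact convex values and is $\rho$-Lipschitz in the Hausdorff metric. It is also jointly continuous in $(\delta,\bar z,e)$.

Set $\delta^0=0$, and let $\delta^{j+1}$ be the projection of $\delta^j$ onto $\Phi(\delta^j)$. The projection onto a compact convex set depends continuously on the point and on the set, so each $\delta^j$ is continuous in $(\bar z,e)$. Since $\delta^j\in\Phi(\delta^{j-1})$ for $j\ge1$, we have

$$\|\delta^{j+1}-\delta^j\|\le\rho\|\delta^j-\delta^{j-1}\|\le\cdots\le\rho^j\|\sigma(0)\| .$$

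Hence $\delta^j$ converges, locally uniformly in $(\bar z,e)$. Its limit $\delta$ is continuous in $(\bar z,e)$ and satisfies $\delta\in\Phi(\delta)$. With $\sigma=\sigma(\delta)$, define

$$h_\eta(\bar z,e):=(x,y):=\Big(\bar x+\frac{\sigma+\delta}2,\ \bar y+\frac{\sigma-\delta}2\Big).$$

By construction, $x+y+2e=G_e(x-y)$, so (a) follows from Lemma 2.3 (a). If $\phi(\bar z)=e$, then $\sigma(0)=0$ and every $\delta^j$ vanishes. This proves (d).

Since $(1+\eta)\delta\in D(\sigma)$, we have $(1+\eta)\|\delta\|\le\|\sigma\|$. Together with Lemma 2.3 (a), this gives

$$\begin{aligned}2\eta\|\delta\|^2&\le\|\sigma\|^2-\|\delta\|^2=4\langle x-\bar x,y-\bar y\rangle\\&=4\big(\beta(\bar z,e)-\langle x+e,\bar y+e\rangle-\langle\bar x+e,y+e\rangle\big).\end{aligned}$$

Thus (c) holds. The last two inner products are nonnegative, so we also obtain $\eta\|\delta\|^2\le2\beta(\bar z,e)$.

Finally, $(1+\eta)\delta\in T(\sigma)$ means that $z+\frac\eta2(\delta,-\delta)\in\bar z+R$. By (2.2),

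$$\pi(z)\le\pi(\bar z)+\tfrac12\kappa\eta\|\delta\|\le\pi(\bar z)+\kappa\sqrt{\eta\,\beta(\bar z,e)},$$

which is (b). □

**Remark 3.1** All operations used above preserve diagonal matrices. Hence Lemmas 2.3 and 2.4 and Proposition 3.1 hold for XLCP with the same proofs.

Now fix a feasible pair $z^0=(x^0,y^0)$. For any $z$ and $t\in[0,1]$, put $z_t:=tz+(1-t)z^0$. Lemma 2.3 (a) shows that $(z_t,t\phi(z))\in\mathcal W$. We may therefore define the homotopy

$$H_\eta(z,t):=h_\eta(z_t,t\phi(z)). \tag{3.1}$$

It satisfies $H_\eta(z,1)=z$, while $H_\eta(z,0)=h_\eta(z^0,0)$ does not depend on $z$.

**Theorem 3.1** *Suppose that XSDLCP is feasible and copositive, and let $f$ be defined by (1.1). Then, for every $\gamma>0$, the sets $\{f<\gamma\}$ and $\mathcal L(\gamma)$ are nonempty and contractible.*

**Proof.** Convexity of $\pi$ gives $\pi(z_t)\le t\pi(z)$. By Proposition 3.1 (a), (b) and the triangle inequality in $\Re^2$,

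$$\sqrt{2f(H_\eta(z,t))}\le t\sqrt{2f(z)}+\kappa\sqrt{\eta\,\beta(z_t,t\phi(z))}. \tag{3.2}$$

Taking $t=0$ and $\eta$ small shows that $\{f<\gamma\}$ is nonempty.

Let $E$ be a compact subset of $\{f<\gamma\}$. Then $\max_Ef<\gamma$, and $\beta(z_t,t\phi(z))$ is bounded on $E\times[0,1]$. By (3.2), $H_\eta$ maps $E\times[0,1]$ into $\{f<\gamma\}$ when $\eta$ is small. Since $f$ is semialgebraic, Lemma 2.2 (b) shows that $\{f<\gamma\}$ is contractible.

By Lemma 2.1, $\nabla f$ does not vanish where $f=\gamma$. Hence $\mathcal L(\gamma)$ is a manifold with boundary whose interior is $\{f<\gamma\}$. Lemma 2.2 (c) completes the proof. □

## 4. Solution sets of XSDLCP

At the level $\gamma=0$, the error term in (3.2) has to be removed. This is possible in two situations.

**Theorem 4.1** *Suppose that (1.2) holds, together with one of the following conditions.*

**(a)** *The problem is a strictly feasible XSDLCP.*

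**(b)** *The problem is a feasible XLCP.*

*Then the solution set $Z$ is nonempty and contractible.*

**Proof.** For $z\in Z$, the pair $z_t=(x_t,y_t)$ is feasible. Hence Proposition 3.1 gives

$$\phi(H_\eta(z,t))=0,\qquad \pi(H_\eta(z,t))\le\kappa\sqrt{\eta\langle x_t,y_t\rangle}. \tag{4.1}$$

Likewise, $\phi(h_\eta(z^0,0))=0$, and $\pi(h_\eta(z^0,0))\to0$ as $\eta\to0$.

(a) Choose $x^0$ and $y^0$ positive definite, and let $\ell(z):=\langle x,y^0\rangle+\langle x^0,y\rangle$. For $c\ge\langle x^0,y^0\rangle$, the sets

$$Q_c:=\{z\mid\phi(z)=0,\ \ell(z)\le c\},\qquad Z_c:=\{z\in Q_c\mid\pi(z)=0\}$$

are compact and semialgebraic. By Proposition 3.1 (c), $h_\eta(z^0,0)\in Q_c$. Any cluster point of these pairs as $\eta\to0$ lies in $Z_c$, so $Z_c$ is nonempty.

Let $z\in Z_c$ and $t<1$, and write $H_\eta(z,t)=(x',y')$. Since $x_t\succeq(1-t)x^0$ and $y_t\succeq(1-t)y^0$, Proposition 3.1 (c) yields

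$$\begin{aligned}(1-t)\,\ell(x',y')&\le\langle x',y_t\rangle+\langle x_t,y'\rangle\le\langle x_t,y_t\rangle\\&=t(1-t)\ell(z)+(1-t)^2\langle x^0,y^0\rangle\le(1-t)c .\end{aligned}$$

Also $H_\eta(z,1)=z$. Thus $H_\eta$ maps $Z_c\times[0,1]$ into $Q_c$, for every $\eta>0$.

By Lemma 2.2 (a), there is a retraction $r:U\to Z_c$ of an open neighborhood $U$ of $Z_c$. The function $\pi$ is bounded away from zero on the compact set $Q_c\setminus U$. Hence (4.1) shows that $H_\eta$ maps $Z_c\times[0,1]$ into $U$ when $\eta$ is small. Then $r\circ H_\eta$ contracts $Z_c$ within itself. Every compact subset of $Z$ lies in some $Z_c$, so $Z$ is contractible by Lemma 2.2 (b).

(b) We replace the retraction by the usual barycentric mapping associated with a cover. For $\alpha\subseteq\{1,\dots,m\}$, let

$$O_\alpha:=\{(x,y)\ge0\mid x_i=0\ (i\notin\alpha),\ y_i=0\ (i\in\alpha)\},\qquad \nu_\alpha(z):=\pi(z)+\mathrm{dist}(z,O_\alpha).$$

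The sets $Z_\alpha:=\{\nu_\alpha=0\}$ are polyhedra whose union is $Z$. For a nonempty family $J$ of index sets, put $Z_J:=\bigcap_{\alpha\in J}Z_\alpha$.

By Farkas' lemma, an inconsistent finite system of linear inequalities remains inconsistent under a small relaxation of its right-hand side. There are finitely many families $J$. Hence there is $\tau>0$ such that $Z_J\ne\emptyset$ whenever some $z$ satisfies $\nu_\alpha(z)<\tau$ for all $\alpha\in J$.

The set $U:=\{\min_\alpha\nu_\alpha<\tau\}$ contains every $z$ with $\phi(z)=0$ and $\pi(z)<\tau$. In particular, it contains $h_\eta(z^0,0)$ for small $\eta$, and so $Z\neq\emptyset$.

Choose a point $z^J$ in each nonempty $Z_J$. For $z\in U$, define

$$a_\alpha:=\max\{0,\tau-\nu_\alpha(z)\},\qquad w_J:=\max\Big\{0,\ \min_{\alpha\in J}a_\alpha-\max_{\alpha\notin J}a_\alpha\Big\},$$

where a maximum over the empty family is zero. We have $w_J>0$ when $J$ is the family of all maximizers of $a_\alpha$. Moreover, whenever $w_J>0$, the set $Z_J$ is nonempty and $J$ contains every maximizer. Therefore

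$$r(z):=\sum_{J:\,Z_J\neq\emptyset}w_Jz^J\Big/\sum_{J:\,Z_J\neq\emptyset}w_J$$

is continuous on $U$, and $r(z)\in Z_\alpha$ for every maximizer $\alpha$. Thus $r(U)\subseteq Z$. If $z\in Z_\alpha$, then $a_\alpha=\tau$ is maximal, so the segment from $z$ to $r(z)$ lies in $Z_\alpha$. Consequently, $r|_Z$ is homotopic to the identity of $Z$.

Let $E\subseteq Z$ be compact. By (4.1), $H_\eta$ maps $E\times[0,1]$ into $U$ when $\eta$ is small. Then $r\circ H_\eta$ is a homotopy in $Z$ from a constant mapping to $r|_E$. Lemma 2.2 (b) completes the proof. □

**Corollary 4.1** *Suppose that XSDLCP is copositive and that $Z$ has a bounded connected component. Then the problem is strictly feasible, and $Z$ is compact and contractible. In particular, an isolated solution is the only solution.*

**Proof.** Suppose that the problem is not strictly feasible. Separating $\Gamma$ from the interior of $\mathcal K^m\times\mathcal K^m$, we obtain $u,v\succeq0$, not both zero, such that

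$$\langle u,x\rangle+\langle v,y\rangle\le0\quad\text{for all }(x,y)\in\Gamma. \tag{4.2}$$

Since $\Gamma+R\subseteq\Gamma$, this inequality also holds on $R$. By Lemma 2.4 (a) with $\sigma=u+v$, there is $h$ such that $(v+h,u-h)\in R$ and $\langle v+h,u-h\rangle\ge0$. Hence

$$2\langle u,v\rangle+\langle u-v,h\rangle\le0\le\langle u,v\rangle+\langle u-v,h\rangle-\|h\|^2 .$$

As $\langle u,v\rangle\ge0$, it follows that $h=0$ and $\langle u,v\rangle=0$. In particular, $(v,u)\in R$.

For any solution $(x,y)$, (4.2) gives $\langle u,x\rangle=\langle v,y\rangle=0$. Thus $(x+tv,y+tu)$ is a solution for all $t\ge0$, and every component of $Z$ is unbounded. This contradiction proves strict feasibility. The remaining assertions follow from Theorem 4.1. □

We now show that, without an additional assumption, (1.2) places no restriction on the homotopy type of $Z$.

**Theorem 4.2** *Consider any XSDLCP of order $m$, not necessarily copositive, with solution set $Z$. There is an XSDLCP of order $2m$, with data $\tilde M,\tilde N,\tilde C$ and solution set $\tilde Z$, such that the following statements hold.*

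**(a)** $\tilde M\tilde N^*=0$.

**(b)** *The new problem is feasible if and only if the given problem is feasible.*

**(c)** *There is an injective linear mapping $\iota$ such that $\iota(Z)$ is a strong deformation retract of $\tilde Z$.*

**Proof.** Partition $X,Y\in\mathcal S^{2m}$ into blocks $X_{ij},Y_{ij}$ of order $m$, and put $\hat Y:=\frac12(Y_{12}+Y_{21})$. Define

$$\tilde MX:=\mathrm{diag}(X_{11},\,0,\,MX_{22}),\qquad \tilde NY:=\mathrm{diag}(0,\,-\hat Y,\,N\hat Y).$$

Let $\tilde C$ consist of the matrices $u\in\mathcal S^{2m+n}$ whose diagonal blocks $u_1,u_2,u_3$, of orders $m,m,n$, satisfy $\mathrm{diag}(-u_1,u_2,Au_3-b)\succeq0$. The constraint $\tilde MX-\tilde NY\in\tilde C$ then reads

$$X_{11}\preceq0,\qquad \hat Y\succeq0,\qquad MX_{22}-N\hat Y\in C. \tag{4.3}$$

The mapping $\tilde N$ depends only on the off-diagonal blocks of $Y$. Hence every matrix in the range of $\tilde N^*$ has zero diagonal blocks. Since $\tilde M$ vanishes on such matrices, (a) holds.

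Define the linear mappings

$$\iota(x,y):=\left(\begin{pmatrix}0&0\\0&x\end{pmatrix},\begin{pmatrix}y&y\\y&y\end{pmatrix}\right),\qquad P(X,Y):=(X_{22},\hat Y).$$

Then $P\circ\iota$ is the identity. By (4.3), both mappings send feasible pairs to feasible pairs, which proves (b). The mapping $\iota$ preserves the inner product of the two components, so $\iota(Z)\subseteq\tilde Z$.

Let $(X,Y)\in\tilde Z$. From $X\succeq0$ and $X_{11}\preceq0$ we obtain $X=\mathrm{diag}(0,X_{22})$. Complementarity gives $XY=0$, and hence $X_{22}Y_{21}=0$. Therefore

$$\langle X_{22},\hat Y\rangle=\mathrm{tr}[X_{22}Y_{21}]=0,$$

so $P(X,Y)\in Z$. The solutions $(X,Y)$ and $\iota(P(X,Y))$ have the same first component. The segment joining them thus consists of solutions. Moving along these segments gives the deformation in (c). □

**Corollary 4.2**

**(a)** *Every nonempty finite simplicial complex is homotopy equivalent to the solution set of a feasible XSDLCP with $MN^*=0$.*

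**(b)** *It is NP-hard to decide whether a feasible XSDLCP with rational data and $MN^*=0$ has a solution, or equivalently whether its merit function (1.1) has a stationary point.*

**Proof.** Any XLCP can be written as an XSDLCP by adding linear equations that force $x$ and $y$ to be diagonal. Hence Theorem 4.2 applies to it.

(a) After barycentric subdivision, we may assume that the simplices of the complex are exactly the sets of pairwise adjacent vertices. Number the vertices $1,\dots,l$. Let $I_i$ be the set of vertices other than $i$ that are not adjacent to $i$. Consider the feasible XLCP with the constraints

$$\sum_{i=1}^lx_i=1,\qquad y_i=\sum_{j\in I_i}x_j\quad(i=1,\dots,l).$$

A feasible pair satisfies $\langle x,y\rangle=0$ exactly when the support of $x$ is a simplex. Its solution set is therefore homeomorphic to the complex, and Theorem 4.2 gives (a).

(b) Solvability of the linear complementarity problem is NP-hard [4]. It remains so for feasible instances, since feasibility can be tested by linear programming. The construction in Theorem 4.2 takes polynomial time and preserves feasibility, solvability and unsolvability. The equivalence with the existence of a stationary point follows from Lemma 2.1. □

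## 5. Concluding remark

We have classified, up to homotopy, the level sets of the Fischer-Burmeister merit function for feasible copositive XSDLCP. Positive level sets are always contractible. The solution set is contractible for XLCP and for strictly feasible XSDLCP, but in general it can have any finite homotopy type. Theorem 4.2 also shows that every feasible XSDLCP can be rewritten so that all stationary points of (1.1) are solutions. The rewritten problem is never strictly feasible, and the difficulty reappears as the question of whether the infimum of $f$ is attained. We have not determined the solution sets up to homeomorphism, and Theorem 3.1 does not cover the implicit Lagrangian, the other merit function studied in [14].

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] F.E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis* 24: 82-90, 1967.

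[3] M. Brown, "Locally flat imbeddings of topological manifolds," *Annals of Mathematics* 75: 331-341, 1962.

[4] S.J. Chung, "NP-completeness of the linear complementarity problem," *Journal of Optimization Theory and Applications* 60: 393-399, 1989.

[5] M.S. Gowda, "On the extended linear complementarity problem," *Mathematical Programming* 72: 33-50, 1996.

[6] M.S. Gowda and R. Sznajder, "Weak univalence and connectedness of inverse images of continuous functions," *Mathematics of Operations Research* 24: 255-261, 1999.

[7] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[8] C. Jones and M.S. Gowda, "On the connectedness of solution sets in linear complementarity problems," *Linear Algebra and its Applications* 272: 33-44, 1998.

[9] M.D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae* 22: 77-108, 1934.

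[10] O.L. Mangasarian and J.-S. Pang, "The extended linear complementarity problem," *SIAM Journal on Matrix Analysis and Applications* 16: 359-368, 1995.

[11] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal* 29: 341-346, 1962.

[12] S.B. Nadler, Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics* 30: 475-488, 1969.

[13] B. Ricceri, "Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes," *Atti della Accademia Nazionale dei Lincei, Rendiconti* 81: 283-286, 1987.

[14] M. Shibata, N. Yamashita and M. Fukushima, "The extended semidefinite linear complementarity problem: A reformulation approach," in *Nonlinear Analysis and Convex Analysis*, W. Takahashi and T. Tanaka, eds., World Scientific, Singapore, 1999.

[15] M. Shida, S. Shindoh and M. Kojima, "Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP," *SIAM Journal on Optimization* 8: 387-396, 1998.

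[16] C.-K. Sim, J. Sun and D. Ralph, "A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer-Burmeister function," *Mathematical Programming* 107: 547-553, 2006.

[17] M.V. Solodov, "Some optimization reformulations of the extended linear complementarity problem," *Computational Optimization and Applications* 13: 187-200, 1999.

[18] P. Tseng, "Merit functions for semi-definite complementarity problems," *Mathematical Programming* 83: 159-185, 1998.
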